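# A CHARACTERIZATION OF HOMOGENEOUS, LOCAL NEUTRAL TO THE RIGHT PRIORS FOR BROWNIAN PATHS

Claude

*Autonomous unpublished manuscript*

We carry the sufficientness postulate of Walker and Muliere from lifetimes to continuous paths. We find all exchangeable models for Brownian paths whose predictions are homogeneous in time and space, use only concurrent data, and ignore groups that are not met. Apart from independent sampling, either individuals travel in groups that split and, on the line only, merge at a finite rate, or they form a Howitt–Warren sticky flow on the line. A positive finite merging rate gives an explicit predictive rule. It is consistent for every diffusion on the line with unit variance and bounded drift, given nonatomic starting points and independent right censoring with bounded hazard. Neither these models nor the noncoalescing sticky flows can be generated from Lévy noise without anticipation.

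*MSC 2020 subject classifications.* Primary 60G09, 62G05; secondary 60J65, 62M20.

*Key words and phrases.* Exchangeability, neutral to the right prior, diffusion tree, sticky Brownian motion, prediction.

**1. Introduction.** Suppose that individuals are followed through time, so that the observations $X_1,X_2,\ldots$ are continuous paths in $\mathbb R^d$. An exchangeable sequence of paths is a sample from a random distribution on path space, whose law is the prior. It is hard to hold opinions about this law directly. It is easier to say which parts of the recorded paths should matter when the next path is predicted. For lifetimes, such a statement settles the form of the prior.

EXAMPLE 1. Walker and Muliere (1999), extending a postulate of Johnson [Zabell (1982)], consider integer lifetimes. They require that the predictive probability of death at time $k$ ignore where the observations beyond $k$ fall. Under exchangeability the predictive hazard is then a function $\lambda(n,m)$ of the numbers who died at $k$ and who survived $k$, and

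$$\lambda(n,m)\{1-\lambda(n+1,m)\}=\{1-\lambda(n,m)\}\lambda(n,m+1).$$

The resulting priors are the neutral to the right priors of Doksum (1974). In continuous time these are usually built from Lévy processes [Ferguson and Phadia (1979)], which the predictive approach avoids.

A lifetime is a path with two states. Seen in this way, Example 1 has two features. Prediction over a period uses only what earlier individuals did during that period, and only individuals in the same state are counted. The same principles underlie the estimator of Aalen and Johansen (1978) and the priors of Hjort (1990) for finite Markov chains. We ask what they imply when the state is continuous.

DEFINITION 1. A *model* is a family of laws $P_x$ for $n$ continuous paths on $[0,\infty)$ started at $x\in(\mathbb R^d)^n$, $n\ge1$, Borel in $x$, such that:

(i) for distinct $i_1,\ldots,i_k$, the law of $(X_{i_1},\ldots,X_{i_k})$ under $P_x$ is $P_{(x_{i_1},\ldots,x_{i_k})}$;

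(ii) adding one vector to all starting points translates the law;

(iii) a single path is a standard Brownian motion.

We call (i) *compatibility*. With equal or iid starting points it makes the sequence exchangeable, so a model defines a prior whose mean is the law of Brownian motion.

Write $X[s,t]$ for the piece of a path on $[s,t]$, with its clock reset to zero. Our first postulate is that, under every $P_x$ and for all $s<t$,

$$\mathscr L\big(X_{n+1}[s,t]\mid X_{n+1}[0,s],X_1,\ldots,X_n\big)=K^n_{t-s}\big(X_{n+1}(s);X_1[s,t],\ldots,X_n[s,t]\big),\tag{1}$$

for some Borel kernels $K^n_t$ not depending on $x$. We call such a model *neutral to the right*. The second postulate is that, for each $J\subset\{1,\ldots,n\}$,

$$\mathscr L\big(X_{n+1}[0,t]\mid X_1,\ldots,X_n\big)=\mathscr L\big(X_{n+1}[0,t]\mid X_j,\ j\in J\big)\tag{2}$$

on the set of new paths for which no member of $J\cup\{n+1\}$ meets any of the other individuals during $[0,t]$. Here to meet is to be at the same point at the same time. We call such a model *local*. No form is assumed for the kernels, and no continuity in the starting points.

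Independent Brownian motions satisfy (1) and (2). So do the next two families. Throughout, the local time $L$ at zero of a continuous martingale $D$ is normalized so that $|D|-L$ is a martingale.

DEFINITION 2. Let $0\le\kappa<\infty$, with $\kappa=0$ if $d\ge2$. Let $q(n_1,\ldots,n_k)$, for $k\ge2$ and $n_j\ge1$, be finite, nonnegative and symmetric, with

$$q(n_1,\ldots,n_k)=\sum_{j=1}^k q(n_1,\ldots,n_j+1,\ldots,n_k)+q(n_1,\ldots,n_k,1).\tag{3}$$

In the *split–merge model*, individuals are partitioned into blocks, initially by starting point. Blocks move as independent Brownian motions. A block splits into each specified partition with sizes $n_1,\ldots,n_k$ at rate $q(n_1,\ldots,n_k)$. Two blocks merge at rate $\kappa\,dL$, where $L$ is the local time of the difference of their positions.

The solutions of (3) were described by Bertoin (2001). The other family is given by the following theorem, which we quote in the form of Schertzer, Sun and Swart (2014).

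THEOREM 1 [Howitt and Warren (2009)]. *Let $d=1$ and let $\nu$ be a finite measure on $[0,1]$. Put*

$$\beta_1=0,\qquad \beta_{k+1}-\beta_k=2\int(1-v)^{k-1}\nu(dv).\tag{4}$$

*For each $x$ there is exactly one law, started at $x$, with the following properties. The $X_i$ are continuous martingales with*

$$d\langle X_i,X_j\rangle_t=I(X_i(t)=X_j(t))\,dt.\tag{5}$$

*For each nonempty $B$, the process $\max_{i\in B}X_i(t)-\int_0^t\beta_{k_B(s)}\,ds$ is a martingale, where $k_B(s)$ is the number of indices attaining the maximum. These laws form a compatible family of Feller processes.*

We call this the *sticky model*. For $\nu=0$ it consists of the coalescing Brownian motions of Arratia (1979).

Our main result, Theorem 2, is that there are no other models satisfying (1) and (2). Theorem 3 shows that the split–merge models with $\kappa>0$ learn any bounded drift on the line, with no smoothing, from paths with nonatomic starting points that are independently censored with bounded hazard. No other model in the list does this. Theorem 4 shows that these models, and the sticky models with $\nu\ne0$, have no nonanticipating Lévy representation. Thus for paths the predictive approach reaches priors that such representations cannot.

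Several members of the list are known separately. The case $\kappa=0$ contains the diffusion trees of Neal (2003) and of Knowles and Ghahramani (2011), when their divergence function is constant. Merging on a local time clock, without splitting, appears in Shiga (1988), and reversible binding of a pair is studied by Agmon and Szabo (1990). Splitting and merging without space are treated by Berestycki (2004) and Teh, Blundell and Elliott (2011). Crane (2014) classifies exchangeable Feller systems with finitely many states. Le Jan and Raimond (2004a) identify compatible Feller families with flows of kernels, but the positions in a split–merge model are not Feller. To our knowledge the classification, the general split–merge family and its consistency are new. Fortini and Petrone (2025) review other predictive characterizations.

Section 2 determines how two paths can interact, and Section 3 completes the characterization. Section 4 treats prediction, and Section 5 treats Lévy representations.

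**2. Result for two paths.** Let $\mathscr F_t$ be the natural filtration of $X=(X_1,\ldots,X_n)$. Martingales and compensators refer to its usual augmentation. We use standard stochastic calculus as in Revuz and Yor (1999).

LEMMA 1. *A model satisfies* (1) *if and only if, for each fixed $s$,*

$$\mathscr L\big(X(s+\cdot)\mid\mathscr F_s\big)=P_{X(s)}.\tag{6}$$

*It then satisfies* (2) *if and only if, for every division of the individuals into two groups $B$ and $B'$,*

$$P_x=P_{x_B}\otimes P_{x_{B'}}\quad\text{on }\mathscr F_t\cap\{\text{the groups do not meet during }[0,t]\}.\tag{7}$$

PROOF. Write $Z=(X_1,\ldots,X_n)$ and $Y=X_{n+1}$. Assume (1), and assume (6) for $Z$. By (1) on $[0,s]$, the piece $Y[0,s]$ is conditionally independent of $Z$ given $Z[0,s]$. Hence, given the joint past, $Z[s,t]$ has law $P_{Z(s)}$. Given this piece as well, $Y[s,t]$ has law $K^n_{t-s}$. By (1) on $[0,t-s]$, these two steps describe $P_{(Z(s),Y(s))}$. So (6) follows by induction.

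Conversely, assume (6). Let $K^n_t$ be a version, jointly Borel in the starting points, of the law of $Y[0,t]$ given $Z[0,t]$. By (6) at time $t$ and compatibility, the part of $Z$ after $t$ can be dropped from the left side of (1). Then (6) at time $s$ gives (1).

Finally, suppose (7) holds for $n$ paths, and take $B=J\cup\{n+1\}$. On the event in (7), the two measures have the same marginal factor for $Z[0,t]$. Their conditional laws for $Y[0,t]$ are the two sides of (2). So (2) is equivalent to (7) for $n+1$ paths, and induction completes the proof. □

Property (6) holds only at fixed times, and we may not use it at stopping times. Together with compatibility, it does show that an additive functional of some of the paths, with mean zero from all starting points, is a martingale for the whole family. In particular each $X_i$ is a Brownian motion in the joint filtration.

LEMMA 2. *Conditions* (1) *and* (2) *imply* (5), *multiplied by the identity matrix when $d\ge2$.*

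PROOF. By (6) at rational times and (7), the covariation is constant on each interval where $X_i\neq X_j$. By the occupation formula, no coordinate of $X_i-X_j$ accumulates quadratic variation on $\{X_i=X_j\}$. On that set, therefore, $d\langle X_i,X_j\rangle=d\langle X_i,X_i\rangle$. □

LEMMA 3. *The split–merge model is a model and satisfies* (1) *and* (2). *Moreover, on any filtered space, let $\Pi$ be an adapted right-continuous step process of partitions, and let the $X_i$ be continuous martingales. Suppose that members of a block share a position, that $d\langle X_i,X_j\rangle$ is $dt$ times the identity within blocks and zero between blocks, and that the jumps of $\Pi$ have the compensators in Definition* 2. *Then the initial state determines the law of $(X,\Pi)$.*

PROOF. We begin with uniqueness. Condition on the past at one jump, reset the clock, and let $S$ be the next jump. By Lévy's characterization, the block positions up to $S$ extend to a standard Brownian motion $W$. The compensator of a jump of type $j$ is a continuous functional $\Lambda^j$ of $W$, stopped at $S$. Put $\Lambda=\sum_j\Lambda^j$.

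The process $I(t<S)e^{\Lambda_t}$ is a local martingale of finite variation. Its product with any bounded martingale of $W$ is a local martingale, because the latter is continuous. Stopping when $\Lambda$ reaches a level, and letting the level increase, gives $P(S>t\mid W)=e^{-\Lambda_t}$. Compensation then gives

$$P(S\in dt,\ \text{type }j\mid W)=e^{-\Lambda_t}\,d\Lambda^j_t.$$

This determines the law from jump to jump, and it also constructs the process.

By (3), two members of any block separate at rate $q(1,1)$. At most $n-1$ mergers occur between splits, so there is no explosion. By (3) again, and because the merging rate ignores block sizes, a subfamily has compensators of the same form. Uniqueness gives compatibility.

The pair $(X,\Pi)$ is Markov. At a fixed time, distinct blocks almost surely have distinct positions, so $X$ determines $\Pi$ and (6) holds. Until two groups meet, their constructions use independent motions and clocks. This gives (7). □

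For $d=1$, put $D=X_1-X_2$ and $A_t=\int_0^tI(D_s=0)\,ds$, and let $L$ be the local time of $D$.

LEMMA 4. *Let $d=1$ and assume* (1) *and* (2). *One of the following holds, the same for all starting points.*

(i) $A\equiv0$.

(ii) *$L=\theta A$ for a constant $0\le\theta<\infty$. Moreover, any finite number of individuals started at one point spend positive expected time all together.*

(iii) *$D$ has the law that it has in a split–merge model.*

PROOF. By translation invariance, $D$ is a Markov process. Denote its laws by $P_z$. They are symmetric under reflection, by compatibility. Until its first zero $T_0$, the process $D$ is a Brownian motion with variance $2t$.

Fix a Borel set $\Gamma$ of paths and put $h(z)=P_z(D(T_0+\cdot)\in\Gamma)$ for $z>0$. By (6),

$$P_z\big(T_0>t,\ D(T_0+\cdot)\in\Gamma\big)=E_z[h(D_t);\,T_0>t].\tag{8}$$

The left side increases to $h(z)$ as $t\downarrow0$. So $h$ is excessive for Brownian motion killed at zero, and hence concave. The same holds for $1-h$. Thus $h$ is affine and bounded, and so constant. By (8), $D(T_0+\cdot)$ is independent of $T_0$, with a law $P_+$ that does not depend on $z>0$. This law need not equal $P_0$.

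For $u>0$, let $\gamma_0(u)$ and $\gamma_+(u)$ be the means of $\int_0^\infty e^{-u^2t}dA_t$ under $P_0$ and $P_+$. The mean under $P_z$, for $z\ne0$, is $e^{-u|z|}\gamma_+(u)$. Under either $P_0$ or $P_+$, write $\gamma$ for the corresponding function and put

$$\ell(u)=E\int_0^\infty e^{-u^2t}dL_t,\qquad G(u)=E\int_0^\infty e^{-u^2t}e^{-|D_t|}I(D_t\ne0)\,dt.$$

Under both laws $D$ is a martingale started at zero, with $d\langle D\rangle=2I(D\ne0)\,dt$. The Itô–Tanaka formula, applied to $e^{-u|D|}$ and to $e^{-|D|}$, gives

$$u\ell=1-u^2\gamma,\qquad (u^2-1)G=(1-u^2\gamma)(1-1/u).\tag{9}$$

The resolvent equation reads

$$\gamma(1)-\gamma(u)=(u^2-1)\{\gamma_0(1)\gamma(u)+\gamma_+(1)G(u)\}.$$

Under $P_0$ it follows from (6). Under $P_+$ it follows by writing the resolvent equation under $P_z$ and letting $z\downarrow0$. Put

$$a=\gamma_0(1)-\gamma_+(1),\qquad b=\gamma_+(1),\qquad c=1-\gamma_0(1).$$

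Substituting (9), we obtain

$$(au^2+bu+c)\,\gamma_0(u)=a+b/u,\qquad (au^2+bu+c)\,\gamma_+(u)=b/u.\tag{10}$$

Clearly $b,c\ge0$. If $a<0$ then $b>0$, and the second equation fails for large $u$. So $a\ge0$.

If $a=b=0$, we have (i).

Suppose $a=0<b$ and put $\theta=c/b$. By (9) and (10), $\ell=\theta\gamma$ under both laws. So $L-\theta A$ has mean zero from every starting point. It is then a continuous martingale of finite variation, and vanishes. Also $u^2\gamma_0(u)\to1$ as $u\to\infty$. For $k$ individuals started together, a union bound over pairs gives

$$u^2E\int_0^\infty e^{-u^2t}I(\text{all }k\text{ positions agree})\,dt\to1.$$

This is (ii).

Suppose $a>0$. Consider a split–merge model with $\kappa=b/a$ and $q(1,1)=\rho=c/a$. Example 2 below supplies one for every $\rho$. Two distinct blocks at the same point merge after a time whose Laplace transform at $u^2$ is $\kappa/(\kappa+u)$. In that model, therefore,

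$$\gamma_+=\frac{\kappa}{\kappa+u}\,\gamma_0,\qquad \gamma_0=\frac{1+\rho\gamma_+}{u^2+\rho},$$

and the solution is (10). So the two models have the same functions $t\mapsto E_zA_t$. In either model, $\phi(t)=E_ze^{i\xi D_t}$ satisfies

$$\phi(t)=e^{i\xi z}-\xi^2\int_0^t\phi(s)\,ds+\xi^2E_zA_t.$$

Hence the transition functions of $D$ agree, and by (6) so do its laws. □

**3. Result for any number of paths.** We now show that the behavior of a pair forces the form of the whole model. Conditions (1) and (2) are assumed in both lemmas. The local time of $X_i-X_j$ is written $L^{ij}$.

LEMMA 5. *In case* (ii) *of Lemma* 4 *the model is sticky.*

PROOF. Let $M_B=\max_{i\in B}X_i$, and let $C^B$ be its finite variation part. Both $\max_ix_i$ and $\sum_{i<j}|x_i-x_j|-\max_ix_i$ are convex. For the second function this holds because it is a combination of order statistics with nondecreasing coefficients. Hence

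$$0\le dC^B\le\sum_{i<j,\ i,j\in B}dL^{ij}\le\theta|B|^2\,dt.$$

So $C^B$ has a bounded adapted density $c^B$. By Lebesgue's differentiation theorem,

$$h^{-1}E[M_B(t+h)-M_B(t)\mid\mathscr F_t]\to c^B_t\qquad(h\downarrow0)$$

in $L^1(dt\times P_x)$ on bounded time intervals.

When all $k$ members of $B$ are at one point, the left side is the constant $h^{-1}E_{(0,\ldots,0)}\max_{i\le k}X_i(h)$. From a common starting point, this situation has positive measure. The constants therefore converge to some $\beta_k$, with $\beta_1=0$. So, under every $P_x$, we have $c^B=\beta_k$ at almost all times when the members of $B$ coincide.

If the maximum over $B$ is attained exactly on $B'$, then $M_B=M_{B'}$ in a neighborhood of that time. It follows that $c^B_t=\beta_{k_B(t)}$ almost everywhere.

It remains to prove (4). Take disjoint sets $B$ and $J$ of sizes $k,l\ge1$, all started together. By inclusion and exclusion,

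$$\Big(\min_{i\in B}X_i-\max_{j\in J}X_j\Big)^+=-\sum_{S\subset B}(-1)^{|S|}M_{S\cup J}.\tag{11}$$

By Tanaka's formula, the drift of a nonnegative continuous semimartingale is nonnegative on its zero set. Here the zero set includes the times when all $k+l$ positions agree. Hence

$$-\sum_{s=0}^k(-1)^s\binom ks\beta_{l+s}\ge0.$$

Thus $(\beta_{l+1}-\beta_l)_{l\ge1}$ is completely monotone. Hausdorff's moment theorem gives (4), and Theorem 1 identifies the model. □

LEMMA 6. *Suppose that $d=1$ and case* (iii) *of Lemma* 4 *holds, or that $d\ge2$ and the model is not independent. Then it is a split–merge model.*

PROOF. Let $d\ge2$. By (6) and (7), two paths that are apart at a rational time never meet again. So the zero set of their difference is an initial interval. For paths started together, (6) makes its length exponential with some rate $\rho\in[0,\infty]$. If $\rho=\infty$, Lemma 2 and Lévy's characterization give independence. So $\rho<\infty$, and we put $\kappa=0$.

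In either dimension, place $i$ and $j$ in the same block of $\Pi_t$ when $X_i=X_j$ on $[t,t+\varepsilon)$ for some $\varepsilon>0$. The behavior of pairs gives the following facts. The process $\Pi$ is a right-continuous step process. At a fixed time it almost surely does not jump, and it equals the partition by position. The number of mergers of $i$ with $j$ has compensator $\kappa L^{ij}$, read as zero if $d\ge2$. By Lemma 2, the covariations are those required in Lemma 3.

We next find the splitting rates. Start $m$ individuals together and let $\tau>0$ be their first split. By (6) and translation invariance,

$$P(t<\tau<\infty,\ \Pi_\tau=\pi)=P(\tau>t)\,P(\tau<\infty,\ \Pi_\tau=\pi).$$

Thus a split into $\pi$ has a constant finite hazard $q(\pi)$. By compatibility this depends only on the block sizes.

Let $B$ be a subset of a larger family. If its members are together at a rational time $r$, then (6), used at each fixed time after $r$, shows that their next split has the hazards $q(\pi)$ in the full filtration. Every split is the next one after some rational time. Hence the jumps of $\Pi|_B$ from one block to $\pi$ have compensator

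$$q(\pi)\int_0^t I(\Pi_s|_B\text{ is one block})\,ds.\tag{12}$$

Start $m+1$ individuals together and stop at their first split. Comparing (12) for all of them with (12) for the first $m$ gives (3).

Finally, we show that each jump is one split or one merger of two blocks. From a rational time until the next jump, the blocks move as independent Brownian motions from distinct points. A nondegenerate planar Brownian motion does not hit a given point. So, at the jump, at most one pair of old blocks shares a position.

The times at which two blocks of $\Pi_{t-}$ share a position form a predictable set of Lebesgue measure zero. By (12), no split occurs in this set. A jump there is therefore the merger of those two blocks.

At any other jump only splits are possible. Suppose two blocks split at the same time. They are then at different positions, so they do not meet during some surrounding interval with rational endpoints. We may take the interval so short that this is the first split of each. By (6) and (7), on that event the two splitting times are distributed as independent exponential variables. They coincide with probability zero.

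The jumps of $\Pi$ thus have the compensators in Definition 2, and Lemma 3 applies. □

THEOREM 2. *A model in the sense of Definition* 1 *satisfies* (1) *and* (2) *if and only if it is one of the following:*

(i) *the independent model;*

(ii) *a split–merge model with parameters $(\kappa,q)$, where $\kappa=0$ if $d\ge2$;*

(iii) *for $d=1$, a sticky model with parameter $\nu$.*

*The model determines the case and the parameters.*

PROOF. In case (i) of Lemma 4 all cross covariations vanish, so the paths are independent. Lemmas 5 and 6 cover the remaining cases. This proves necessity.

Sufficiency is clear for (i), and is Lemma 3 for (ii). For (iii), Theorem 1 gives compatibility and (6), and uniqueness gives translation invariance. To obtain (7), run two groups as independent sticky systems until they meet, and then continue with the joint sticky law. Before the meeting, the maximum over any $B$ is attained within one fixed group. So the combined process has the properties in Theorem 1, and uniqueness gives (7).

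Two paths started together spend no time together in case (i), and positive expected time together in the other cases. On the line, the constant $a$ in (10) is positive in case (ii) and zero in case (iii). The parameters are recovered from the compensators. □

REMARK 1. The function of Example 1 reappears in the sticky case. When all positions agree, the gap in (11) has drift $2\int v^{k-1}(1-v)^{l-1}\nu(dv)$. Where the denominator is positive, put

$$\lambda(n,m)=\frac{\int v^{n+1}(1-v)^m\,\nu(dv)}{\int v^n(1-v)^m\,\nu(dv)}.$$

For a division into $n+1$ upper and $m+1$ lower individuals, this is the share of the drift in which one more individual goes up. It is the formula in Remark 2 of Walker and Muliere (1999), with up and down in place of death and survival.

**4. Prediction and consistency.** In a split–merge model the predictive law is explicit, and censoring does not change its form.

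LEMMA 7. *Given $X_1,\ldots,X_n$, a new individual in a split–merge model behaves as follows.*

(i) *When alone, it moves as an independent Brownian motion and joins each block at rate $\kappa\,dL$.*

(ii) *When with $m$ earlier individuals, it follows them, also through mergers, and leaves at rate $q(m,1)$.*

(iii) *When they split into parts of sizes $n_1,\ldots,n_k$, it follows part $j$ with probability $q(n_1,\ldots,n_j+1,\ldots,n_k)/q(n_1,\ldots,n_k)$. With the remaining probability it leaves alone.*

*Under independent right censoring the same rule applies, with each earlier individual removed at its censoring time.*

PROOF. Run the rule on top of the model for $n$ individuals. The enlarged system has the covariations and compensators of Definition 2, so Lemma 3 identifies its law.

For censored data, condition on the censoring times. Between consecutive ones, by (6) and compatibility, the new individual and those still observed follow the model from their current positions. The law of the observed pieces does not depend on the new individual. So generating the data first, and then applying the rule piece by piece, gives the correct joint law. □

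EXAMPLE 2. Take $q(k,l)=\rho\,\Gamma(k)\Gamma(l)/\Gamma(k+l)$, with no splits into three or more parts. This satisfies (3). A new individual leaves a block of $m$ at rate $\rho/m$, and chooses between branches in proportion to their sizes. For $\kappa=0$ this is Neal's rule with a constant divergence function.

Now let the data be iid paths on $[0,T]$ satisfying

$$dX_i=\mu(t,X_i)\,dt+dW_i,\tag{13}$$

where $\mu$ is unknown. Let $Q_x$ be the law of (13) on $[0,T]$ started at $x$. Let $\widehat Q_n$ be the predictive law on $[0,T]$ of a new individual started at $x$.

THEOREM 3. *Let $d=1$ and use any split–merge model with $\kappa>0$. Suppose that $\mu$ is bounded and Borel, and that the starting points are iid and nonatomic. Suppose that the censoring times are iid, independent of the paths, and have hazard rate at most $c_0<\infty$ on $[0,T]$. Then, for every $x$,*

$$\sup_\Gamma E\{\widehat Q_n(\Gamma)-Q_x(\Gamma)\}^2\to0,$$

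*where the supremum is over all Borel sets of paths.*

PROOF. On the event of no merger, the model for $n$ paths has density $\exp(-\kappa\sum_{i<j}L^{ij}_T)>0$ with respect to independent Brownian motions. By Girsanov's theorem, the true law of the data is therefore absolutely continuous with respect to the model. So $\widehat Q_n$ is almost surely well defined and is given by Lemma 7.

All observed blocks are singletons. A draw $Y$ from $\widehat Q_n$ is thus either *free* or *attached* to one observed path. We work in the filtration that reveals the data and $Y$ together as time passes. Releases have intensity at most $r_0=q(1,1)+c_0$. Also

$$Y_t-x-\int_0^t\mu(s,Y_s)I(Y\text{ is attached at }s)\,ds$$

is a Brownian motion.

We first show that the expected free time $f_n$ in $[0,T]$ tends to zero. Fix $t\in(0,T]$ and $h<t/2$. A release in $(t-2h,t]$ has probability at most $2hr_0$. If there is none and $Y$ is free at $t$, then $Y$ agrees on that interval with a Brownian motion $\widetilde Y$ started from $Y_{t-2h}$, whose increments are independent of the data. Given the data and $Y[0,t-2h]$, the variable $\widetilde Y_{t-h}$ has density at most $h^{-1/2}$. Hence, for every $M$,

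$$P(Y\text{ is free at }t)\le2hr_0+P(|\widetilde Y_{t-h}|>M)+h^{-1/2}\int_{-M}^ME\{\psi(B^z)^n\}\,dz.\tag{14}$$

Here $B^z$ is an independent Brownian motion started from $z$ at time $t-h$, and

$$\psi(B^z)=E\big[\exp\{-\kappa I(C_1>t)\,L^*\}\mid B^z\big],$$

where $C_1$ is the first individual's censoring time and $L^*$ is the local time of $B^z-X_1$ on $[t-h,t]$.

Given $B^z$, the path $X_1$ crosses it with positive probability. A crossing almost surely makes $L^*>0$, since under an equivalent measure the difference is a Brownian motion. Also $P(C_1>t)>0$. So $\psi<1$ almost surely, and the integral in (14) tends to zero. Since the drift is bounded, the middle term tends to zero as $M\to\infty$, uniformly in $n$. Letting $h\downarrow0$ and integrating over $t$ gives $f_n\to0$.

Next let $Y'$ be a second draw from $\widehat Q_n$, conditionally independent of $Y$ given the data. Let $\sigma$ be the first time both are attached to the same path. Given the data, their joining times are independent and have no atoms. So at $\sigma$ one of them joins a path that already carries the other. Thus

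$$P(\sigma\le T)\le2\kappa\,E\int_0^TI(Y\text{ is free})\,dL^{Y-Y'}.$$

Let $\Delta_k$ be the length of the $k$th free period of $Y$ within $[0,T]$. Its endpoints are stopping times. By Tanaka's formula, its contribution to the last expectation is at most $C(E\Delta_k)^{1/2}$, where $C$ depends only on $T$ and $\|\mu\|_\infty$. Moreover,

$$E\Delta_k\le\min\{f_n,\ T\,P(N\ge k-1)\},$$

where $N$ is Poisson with mean $r_0T$. Dominated convergence gives $P(\sigma\le T)\to0$.

Before $\sigma$, the Brownian motions driving $Y$ and $Y'$ are orthogonal. After $\sigma$, replace the two paths by independent solutions of (13). The modified pair has identity covariance. The drift of a coordinate differs from that in (13) only while it is free. By Girsanov's theorem, the relative entropy of its law with respect to $Q_x\otimes Q_x$ is at most $\|\mu\|_\infty^2f_n$.

By Pinsker's inequality, the total variation distance $\varepsilon_n$ between the law of $(Y,Y')$ and $Q_x\otimes Q_x$ tends to zero. Finally,

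$$E\{\widehat Q_n(\Gamma)-Q_x(\Gamma)\}^2=P(Y\in\Gamma,Y'\in\Gamma)-2Q_x(\Gamma)P(Y\in\Gamma)+Q_x(\Gamma)^2\le3\varepsilon_n.\qquad\square$$

REMARK 2. No other model in Theorem 2 has this property. In the independent model, and when $\kappa=0$, the prediction from a new starting point is Brownian motion whatever the data. This covers every model with $d\ge2$. In a sticky model $L=\theta A$. With probability tending to one, data from (13) contain two paths with $L>0$ and $A=0$. Such data have probability zero under the model, which then does not determine a prediction.

**5. Result on Lévy representations.** A homogeneous neutral to the right sample of lifetimes can be generated as time passes. One uses the jumps of a Lévy process, marked with a coin toss for each individual, and independent Poisson clocks for its drift. The corresponding notion for paths is as follows.

DEFINITION 3. A model has a *Lévy representation* if each $P_x$ can be realized by paths adapted to a filtration $\mathscr H_t$, with (6) holding for $\mathscr H_s$ in place of $\mathscr F_s$. Here $\mathscr H$ must be the augmented filtration of countably many independent Brownian motions $W$ and an independent, time-homogeneous Poisson random measure with $\sigma$-finite intensity.

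The requirement (6) says that the noise so far reveals nothing about the future beyond the present positions.

THEOREM 4. *Among the models of Theorem* 2, *exactly the following have a Lévy representation: the independent model, the split–merge models with $\kappa=0$, and the sticky model with $\nu=0$.*

The sticky part of the proof adapts the perturbation method of Tsirelson (1997), which Warren (1999) applied to sticky Brownian motion. Le Jan and Raimond (2004b) prove the related fact that the noise of their sticky flow is black.

PROOF. The independent case is immediate. In the other two listed cases, let each block follow the increments of the Brownian motion of its least member. When $\kappa=0$, give every subset and each of its nontrivial partitions a Poisson clock of rate $q$, which acts when that subset is a block. When $\nu=0$, merge blocks on contact.

In a filtration as in Definition 3, every martingale is the sum of a stochastic integral with respect to $W$ and a compensated Poisson integral. We use this to exclude the remaining models.

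Let $\kappa>0$, and start two paths apart. By (6) for $\mathscr H$, the number of their mergers minus $\kappa L$ is an $\mathscr H$-martingale. It can therefore jump only at times of Poisson atoms. Mergers occur in the set of times at which $D=0$ and the pair was not in one block just before. This set is predictable and has Lebesgue measure zero, so it almost surely contains no atom time. But mergers have positive probability, which is a contradiction.

Now let $\nu\ne0$, and start two paths together. Then $L=\theta A$ with $\theta=4\nu([0,1])>0$. In particular $E|D_t|>0$ for $t>0$. A representation gives $D=\int H\cdot dW$ with $|H|^2=2I(D\ne0)$.

For $0<\eta<1$, perturb the noise as follows. Replace $W$ by $\eta W+(1-\eta^2)^{1/2}\widetilde W$, with $\widetilde W$ an independent copy. Retain each Poisson atom with probability $\eta$, and add independent atoms to restore the intensity. Let $D'$ be the same functional of the perturbed noise. Both $D$ and $D'$ are martingales in the joint filtration, and

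$$|d\langle D,D'\rangle|\le2\eta\,I(DD'\ne0)\,dt.$$

As $\eta\uparrow1$, the difference between any measurable functional of the noise and its perturbed version tends to zero in probability. This is clear for continuous functions of finitely many Brownian values and Poisson counts. It extends by approximation, because the law of the perturbed noise does not depend on $\eta$.

Put $R=(D^2+D'^2)^{1/2}$ and $g=|D|+|D'|-R$. We claim that

$$Eg_t\le\theta\,E\int_0^tI(\text{exactly one of }D_s,D'_s\text{ is zero})\,ds.\tag{15}$$

On $U=\{DD'\ne0\}$, the covariance matrix of $(D,D')$ has eigenvalues at least $2(1-\eta)$. Apply Itô's formula to the convex function $(R^2+\delta^2)^{1/2}$ and let $\delta\downarrow0$. Fatou's lemma gives

$$(1-\eta)\,E\int_0^tI_U\,R_s^{-1}\,ds\le ER_t<\infty.\tag{16}$$

Let $\chi$ be smooth with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[2,\infty)$. We compute the drift of $\chi(R/\varepsilon)g$.

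It is zero near the origin. The local times contribute $\theta\chi(R/\varepsilon)\{I(D=0)+I(D'=0)\}$. There is no further drift on either axis, since the function vanishes there and the diffusion acts only along the axis. On $U$, the function $g$ is locally concave. The remaining drift is therefore at most $C R^{-1}I_U\,I(\varepsilon\le R\le2\varepsilon)$, with $C$ depending only on $\chi$. By (16), its expected integral tends to zero with $\varepsilon$. This proves (15).

Let $\eta\uparrow1$. The right side of (15) tends to zero, because $I(D_s=0)$ is a measurable functional of the noise. The variables $g_t$ are bounded in $L^2$, so the left side tends to $(2-\sqrt2)E|D_t|>0$. This contradiction completes the proof. □

REMARK 3. The two obstructions differ in strength. For $\kappa>0$ it is enough to allow Poisson clocks that run on local time, as in Lemma 3. For $\nu\ne0$ the proof excludes every realization in which the paths are merely $\mathscr H$-martingales.

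Homogeneity in time and space is used throughout Sections 2 and 3. We make no claim about the classification of inhomogeneous models.
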